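# On the Computational Optimality of the Exponential Mechanism under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a utility function of sensitivity 1 with $e^L$ possible responses, the exponential mechanism provides $\varepsilon$-differential privacy at an expected error of at most $2L/\varepsilon$. The optimal private error is often far smaller. We show that, unless the polynomial hierarchy equals PSPACE, this slack cannot in general be used to improve even the constant 2. For every $\gamma\in(0,1)$, we construct polynomial-time utility functions whose optimal worst-case error is at most $L^\gamma/\varepsilon$ and whose exponential mechanism can be sampled in polynomial time. Yet, if an $\varepsilon$-differentially private mechanism with worst-case error $(2-\gamma)L/\varepsilon$ can be sampled by polynomial-size circuits with an oracle from the polynomial hierarchy, then that hierarchy equals PSPACE. The result concerns pure privacy with $1/\mathrm{poly}\le\varepsilon\le1$. It holds as stated when neighboring databases differ by the insertion of a record, and when they differ by a record exchange and $\varepsilon$ is a sufficiently small inverse polynomial. For record exchanges and larger $\varepsilon$, we obtain the constant 1 in place of 2. In the first two settings, it is also PSPACE-hard to tell whether the exponential mechanism is optimal up to a factor $1+o(1)$ or misses the optimum by a factor $L^{1-\gamma}$.

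## 1 Introduction

Differential privacy [10] has a standard solution to the problem of choosing a good response from a finite set $\mathcal R$. If the utility function has sensitivity 1 and $L=\ln|\mathcal R|$, then the exponential mechanism [21] loses at most $2L/\varepsilon$ in expected utility. This guarantee uses no further property of the problem, and for many problems it is far from the truth. A large part of the literature consists of replacing $L$ by something smaller, through a better response set, base measure or score [6,4,9,12].

Aldà and Simon [1] ask when the exponential mechanism is optimal. They compare it with the linear program that describes the best private mechanism, give regularity conditions under which the two agree on average, and prove worst-case optimality for the sorting function. The linear program is exponentially large, so it is not itself a usable alternative. Two general questions therefore remain. If the linear program has a much better solution than the exponential mechanism, can some of the advantage be obtained at a comparable computational cost? And can we recognize the problems on which there is such an advantage?

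In this paper, we answer both questions negatively for the worst-case error, assuming that the polynomial hierarchy PH differs from PSPACE. The exponential mechanism can always be sampled with an NP oracle when the utility is computable in polynomial time, so we grant its competitors any oracle from PH. They may also be designed separately for each problem. For every $\gamma\in(0,1)$, we construct a family of problems on which

- error $2L/\varepsilon$ is achieved in polynomial time, by the exponential mechanism;
- error $L^\gamma/\varepsilon$ is achieved in polynomial space;
- error $(2-\gamma)L/\varepsilon$ is achieved by no such competitor, unless $\mathrm{PH}=\mathrm{PSPACE}$.

The guarantee of McSherry and Talwar is thus a sharp computational threshold, including its factor 2. The situation resembles that of MAX-E3SAT, where a random assignment cannot be beaten efficiently even on satisfiable formulas unless $\mathrm P=\mathrm{NP}$ [16]. We then show that it is PSPACE-hard to distinguish problems on which the exponential mechanism is $(1+o(1))$-optimal from problems on which it loses a factor $L^{1-\gamma}$.

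These statements concern pure privacy with $1/\mathrm{poly}\le\varepsilon\le1$. They hold when neighboring databases differ by an insertion. For record exchanges, which is the model of [1], they hold for binary records once $\varepsilon$ is below a fixed inverse polynomial. For record exchanges and larger $\varepsilon$, we prove hardness at $(1-\gamma)L/\varepsilon$ and leave the exact constant open. Our utility functions are built for the purpose, so the results limit general methods and not algorithms for a particular statistical problem. We make no claim about $(\varepsilon,\delta)$-privacy.

The proof has two main ingredients. The first is a proof system for PSPACE in which a lie can disappear only if the error in some message is a multiple of the next challenge vector. The true message then predicts that challenge, and it is hardly longer than what it predicts. This yields the sharp constant. The second is a choice of the challenges as polynomials. On suitable sets of evaluation points, the current challenge is uniformly random while all earlier ones together have a very short description. This yields the gap between $L^\gamma$ and $L$.

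**Related Work.** Information-theoretic optimality results for the exponential mechanism and its relatives are given in [1,3,7,15,20]. Our passage from a mechanism to a single distribution on responses is the packing argument [15], in the form used by Beimel et al. [4]. Restricting the mechanism to a small set of responses goes back to Blum et al. [6]. Chen et al. [9] recently made such restrictions efficient for several low-rank and sparse problems.

Computational lower bounds for private mechanisms have been based on cryptography [8,11,14,28] and on NP-hardness [17]. Their assumptions imply $\mathrm P\ne\mathrm{NP}$, and they do not address mechanisms that have an NP oracle. Our argument passes through a covering problem given by a circuit. Umans [29] proves $\Sigma_2^p$-hardness of approximation for such problems with polynomially many sets. The fractional version is a succinct zero-sum game. Fortnow et al. [13] show that multiplicative approximation of such games is in PSPACE, and is not in promise-$S_2^p$ unless PH collapses. We need a nearly extremal gap: among $M$ sets, either $\exp((\ln M)^\gamma)$ suffice, or $M^{1-o(1)}$ are needed even fractionally.

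Our proof system is a variant of the sum-check protocol [19,25] applied to Savitch's recursion [24]; see Meir [22] for a version of that protocol based on tensor codes. The designs in Section 5 are those of Nisan and Wigderson [23]. The idea of combining such designs with the self-reducibility of PSPACE appears in work on pseudorandomness and Kolmogorov complexity [2,27].

## 2 Preliminaries

We use two notions of neighboring databases. In the *insertion model*, a database is a finite multiset over a domain $\mathcal X$, and neighbors differ by the insertion or deletion of one record. In the *exchange model*, a database is a vector in $\mathcal X^N$, and neighbors differ in one entry. In both cases, $\mathrm{dist}$ denotes the distance in the resulting graph.

**Definition 1 ([10]).** *A mechanism $\mathcal M$ with responses in a finite set $\mathcal R$ is $\varepsilon$-differentially private if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in S]$ for all neighbors $\mathcal D,\mathcal D'$ and all $S\subseteq\mathcal R$.*

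A *task* consists of a set of databases, a response set $\mathcal R$, and an integer-valued utility function $u$ with $|u(\mathcal D,y)-u(\mathcal D',y)|\le1$ for all neighbors $\mathcal D,\mathcal D'$ and all $y\in\mathcal R$. We always write $L=\ln|\mathcal R|$. The *error* of $y$ on $\mathcal D$ is $\max_{y'}u(\mathcal D,y')-u(\mathcal D,y)$. Let $\mathrm{err}(\mathcal M)$ be the supremum over all databases of the expected error of $\mathcal M$. Let $\mathrm{OPT}$ be the infimum of $\mathrm{err}(\mathcal M)$ over all $\varepsilon$-differentially private mechanisms.

**Definition 2 ([21]).** *The exponential mechanism with base measure $\mu$ returns $y$ with probability proportional to $\mu(y)\exp(\varepsilon u(\mathcal D,y)/2)$. We denote it by $\mathcal M_H$ if $\mu$ is uniform on $H\subseteq\mathcal R$, and we put $\mathcal M_{exp}=\mathcal M_{\mathcal R}$.*

**Lemma 1 (cf. [21]).** *The exponential mechanism is $\varepsilon$-differentially private. If $H$ contains a maximizer of $u(\mathcal D,\cdot)$ for every $\mathcal D$, then $\mathrm{err}(\mathcal M_H)\le2\ln|H|/\varepsilon$.*

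*Proof.* Passing to a neighbor changes each weight, and hence the sum of the weights, by a factor of at most $e^{\varepsilon/2}$. If $y\in H$ has probability $p(y)$, comparison with a maximizer shows that its error is at most $(2/\varepsilon)\ln(1/p(y))$. The expectation of $\ln(1/p(y))$ is the entropy of $p$, which is at most $\ln|H|$. □

A *polynomial-time family* of tasks is indexed by strings $z$. Its responses are strings of length polynomial in $|z|$, and both membership in $\mathcal R_z$ and the utility $u_z$ are computable in polynomial time, given $z$.

**Definition 3.** *Let $O$ be an oracle. A family $(\mathcal M_z)$ of mechanisms is $O$-samplable if, for every $z$ and every database $\mathcal D$, there is a circuit with $O$-gates whose output on random bits is within statistical distance $1/|\mathcal R_z|$ of $\mathcal M_z(\mathcal D)$. The size of this circuit must be bounded by a fixed polynomial in the lengths of $z$ and $\mathcal D$. For a complexity class $\mathcal C$, the family is $\mathcal C$-samplable if it is $O$-samplable for some $O\in\mathcal C$.*

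This notion is generous, since the circuit may depend arbitrarily on $z$ and $\mathcal D$. It includes every polynomial-time algorithm with oracle $O$. Moreover, an exponential mechanism whose score and base measure are computable in polynomial time with oracle $O$ is $\mathrm{NP}^O$-samplable. To see this, rescale the weights, round them to integers $w(y)$ of polynomial length, and draw a uniform pair $(y,i)$ with $1\le i\le w(y)$. Witnesses of a polynomial-time relation can be drawn uniformly with an NP oracle [5], and this fact relativizes.

We also use the relativized form of Stockmeyer's theorem [26]: the acceptance probability of a circuit with $O$-gates can be approximated within a factor 2 in deterministic polynomial time with a $\Sigma_2^O$ oracle.

## 3 Optimal Mechanisms and Small Covers

We first explain how a family of sets gives rise to a task. The database will point to one of the sets, with a certain margin, and the mechanism is asked for an element of that set.

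An *$(m,h)$-star* for $\{0,1\}^d$ consists of a database $\mathcal D_*$, databases $\mathcal D_x$ for $x\in\{0,1\}^d$, and a polynomial-time map that assigns to each database a string $x(\mathcal D)\in\{0,1\}^d$ and an integer margin $g(\mathcal D)\ge0$. We require the following.

- **(S1)** The margins of neighbors differ by at most 1. If both are positive, then the two strings coincide.
- **(S2)** For every $x$, we have $\mathrm{dist}(\mathcal D_*,\mathcal D_x)\le m$, $x(\mathcal D_x)=x$ and $g(\mathcal D_x)=h$.

*Example 1.* Consider the insertion model with $\mathcal X=\{0,1\}^d$. Let $x(\mathcal D)$ be a most frequent record, let $\nu(\mathcal D)$ be its multiplicity, and put $g(\mathcal D)=\max\{0,2\nu(\mathcal D)-|\mathcal D|\}$. Let $\mathcal D_*$ be empty and let $\mathcal D_x$ consist of $m$ copies of $x$. One insertion or deletion cannot turn a strict majority for one record into a strict majority for another. Hence this is an $(m,m)$-star.

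*Example 2.* Consider the exchange model with $\mathcal X=\{0,1\}$, and let $m>d$. Fix distinct elements $p_1,\dots,p_m$ of a binary field with fewer than $2m$ elements. A database is a table of bits with $m$ rows and one column per field element. Let $f_x$ be the polynomial of degree less than $d$ whose coefficients are the bits of $x$. Row $i$ of $\mathcal D_x$ has a single one, in column $f_x(p_i)$, and $\mathcal D_*$ is the zero table. Put

$$g(\mathcal D)=\max\{0,\ m-d-\min_x\mathrm{dist}(\mathcal D,\mathcal D_x)\}\ .$$

Let $x(\mathcal D)$ be the minimizer if the margin is positive, and a fixed string otherwise. Distinct databases $\mathcal D_x$ are at distance more than $2(m-d)$, which gives (S1).

To compute the map, read each row with a single one as a field element and every other row as an erasure. If $\mathrm{dist}(\mathcal D,\mathcal D_x)<m-d$, then the number of erasures plus twice the number of errors is less than $m-d$, so Reed–Solomon decoding finds $x$. We obtain an $(m,m-d)$-star.

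*Example 3.* Consider the exchange model with $\mathcal X=\{0,1\}^d$ and $N=m$. Define $x(\mathcal D)$, $\nu(\mathcal D)$ and $\mathcal D_x$ as in Example 1, let $\mathcal D_*$ be arbitrary, and put $g(\mathcal D)=\max\{0,\nu(\mathcal D)-\lceil m/2\rceil\}$. This is an $(m,\lfloor m/2\rfloor)$-star.

Given a star and nonempty sets $A_x\subseteq\mathcal R$ for $x\in\{0,1\}^d$, we define

$$u(\mathcal D,y)=\begin{cases}\ \ g(\mathcal D)&\text{if }y\in A_{x(\mathcal D)},\\-g(\mathcal D)&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 2.** *The function (1) has sensitivity at most 1. If $H$ meets every set $A_x$, then $\mathrm{err}(\mathcal M_H)\le2\ln|H|/\varepsilon$.*

*Proof.* If two neighbors have positive margins, then (1) uses the same sign for both. Otherwise one margin is 0 and the other is at most 1. The second assertion follows from Lemma 1. □

The sets that we insert into (1) come from the following result.

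**Claim 1.** *Let $\Lambda\in\mathrm{PSPACE}$ have characteristic function $\chi$, and let $0<\gamma<1$. For every sufficiently long string $z$, put $n=|z|$ and $\xi=1/(4n)$. There are a set $\mathcal R$ with $L\ge n^3$, a number $\theta$ with $e^{-L}\le\theta\le e^{-(1-\xi)L}$, and a set of strings called transcripts. Each transcript $\tau$ has a verdict in $\{0,1\}$ and a nonempty set $A(\tau)\subseteq\mathcal R$. These objects have the following properties.*

1. *Responses and transcripts have polynomial length. Given $z$, one can in polynomial time recognize them, compute verdicts, compute $\theta$, $|\mathcal R|$ and $|A(\tau)|$, test membership in $A(\tau)$, and sample uniformly from $\mathcal R$ and $A(\tau)$ up to exponentially small error. Transcripts with different verdicts have disjoint sets.*
2. *There is a nonempty set $H\subseteq\mathcal R$, decidable in polynomial space, with $\ln|H|\le L^\gamma/2$, that meets $A(\tau)$ for every transcript whose verdict differs from $\chi(z)$.*
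3. *There is a distribution on transcripts with verdict $\chi(z)$ such that $\Pr_\tau[y\in A(\tau)]\le\theta$ for every $y\in\mathcal R$.*

We prove the claim in Sections 4 and 5. By averaging, property 3 implies:

$$\text{every distribution }\pi\text{ has }\pi(A(\tau))\le\theta\text{ for some }\tau\text{ with verdict }\chi(z).\tag{2}$$

Fix a polynomial $d=d(n)$ such that transcripts, and pairs of transcripts, can be encoded by nonzero strings of length $d$. It depends only on $\Lambda$ and $\gamma$. Let $\varepsilon=\varepsilon(n)$ be a rational number computable in time polynomial in $n$, with $n^{-O(1)}\le\varepsilon\le1$. Compute an integer $m$ with

$$(1-2\xi)L/\varepsilon-2\le m\le(1-2\xi)L/\varepsilon\ .$$

We consider three settings, each with a constant $\kappa$.

| Setting | Model | Further condition | Star | $\kappa$ |
|---|---|---|---|---|
| (a) | insertion | none | Example 1 | 2 |
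| (b) | exchange | $\varepsilon\le1/d$ | Example 2 | 2 |
| (c) | exchange | none | Example 3 | 1 |

Since $\xi L\ge n^2/4$, for large $n$ we have $\xi L/\varepsilon\ge3$, and in setting (b) also $\xi L/\varepsilon\ge d+2$. Thus, in each setting,

$$2h\ge(1-3\xi)\,\kappa L/\varepsilon\ .\tag{3}$$

The threshold of interest is

$$\rho=\Big(1-\frac1n\Big)\frac{\kappa L}{\varepsilon}=(1-4\xi)\frac{\kappa L}{\varepsilon}\ .$$

We say that $\mathcal M$ *reaches* $\rho$ if $\mathrm{err}(\mathcal M)\le\rho$, or if on every database its error is at most $\rho$ with probability at least $2^{-n}$.

**Lemma 3.** *Let $n$ be sufficiently large, and consider the utility (1) for arbitrary nonempty sets $A_x\subseteq\mathcal R$ in one of the three settings. If an $\varepsilon$-differentially private mechanism $\mathcal M$ reaches $\rho$, then $\Pr[\mathcal M(\mathcal D_*)\in A_x]\ge10\,\theta$ for every $x$.*

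*Proof.* On $\mathcal D_x$, the error is 0 inside $A_x$ and $2h>\rho$ outside. If $\mathrm{err}(\mathcal M)\le\rho$, then (3) gives

$$\Pr[\mathcal M(\mathcal D_x)\in A_x]\ge1-\frac{1-4\xi}{1-3\xi}\ge\xi\ge2^{-n}\ .$$

In the other case, the bound $2^{-n}$ is immediate. Applying the privacy constraint at most $m$ times, we get

$$\Pr[\mathcal M(\mathcal D_*)\in A_x]\ge2^{-n}e^{-\varepsilon m}\ge2^{-n}e^{\xi L}\,\theta\ge10\,\theta\ .\qquad\square$$

We can now prove the main result.

**Theorem 1.** *Let $\Lambda$ be PSPACE-complete, let $0<\gamma<1$, and let $\varepsilon$ be as above. In each of the settings (a), (b) and (c), there is a polynomial-time family of tasks, indexed by the sufficiently long strings $z$, with the following properties.*

1. *$\mathcal M_{exp}$ can be sampled in polynomial time up to exponentially small statistical distance, and $\mathrm{err}(\mathcal M_{exp})\le2L/\varepsilon$.*
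2. *Some PSPACE-samplable family of $\varepsilon$-differentially private mechanisms has error at most $L^\gamma/\varepsilon$.*
3. *For any oracle $O$, if an $O$-samplable family of $\varepsilon$-differentially private mechanisms reaches $(1-1/n)\kappa L/\varepsilon$ for all sufficiently long $z$, then $\mathrm{PSPACE}\subseteq\mathrm{PH}^O$.*

*Proof.* Let $y_0\in\mathcal R$ be a fixed element of $H$ that can be computed in polynomial time. The proof of Claim 1 exhibits one. If $x$ encodes a pair $(\tau_0,\tau_1)$ of transcripts with verdicts 0 and 1, put $A_x=A(\tau_0)\cup A(\tau_1)$. Otherwise put $A_x=\{y_0\}$. Define the utility by (1).

With $x=x(\mathcal D)$, the distribution $\mathcal M_{exp}(\mathcal D)$ is a mixture of the uniform distributions on $\mathcal R$ and on $A_x$. The weights are proportional to $|\mathcal R|$ and $(e^{\varepsilon g(\mathcal D)}-1)|A_x|$. Together with property 1 of Claim 1 and Lemma 1, this proves the first assertion.

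In every pair $(\tau_0,\tau_1)$, one verdict is wrong. Hence $H$ meets every $A_x$, and $\mathrm{err}(\mathcal M_H)\le L^\gamma/\varepsilon$ by Lemma 2. Since $H$ is decidable in polynomial space, the second assertion follows from the remarks after Definition 3.

Now suppose that $(\mathcal M_z)$ is as in the third assertion. For a circuit $S$ with $O$-gates, let $\pi_S$ denote its output distribution. The database $\mathcal D_*$ has polynomial length, and $1/|\mathcal R|\le\theta$. By Lemma 3, there is therefore a polynomial $p$ such that, for every long $z$, some circuit $S$ of size at most $p(n)$ satisfies

$$\pi_S(A_x)\ge9\,\theta\quad\text{for all }x\ .\tag{4}$$

We distinguish two cases.

- Let $z\notin\Lambda$. Take $S$ as in (4). By (2), some transcript $\tau_0$ with verdict 0 has $\pi_S(A(\tau_0))\le\theta$. Applying (4) to the pairs $(\tau_0,\tau)$ shows that $\pi_S(A(\tau))\ge8\theta$ for *every* transcript $\tau$ with verdict 1.
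- Let $z\in\Lambda$. By (2), *every* circuit $S$ has $\pi_S(A(\tau))\le\theta$ for some transcript $\tau$ with verdict 1.

The number $\pi_S(A(\tau))$ is the acceptance probability of a polynomial-size circuit with $O$-gates. Let $\hat\pi(S,\tau)$ be Stockmeyer's factor-2 estimate of it. Then $z\notin\Lambda$ if and only if there is a circuit $S$ of size at most $p(n)$ such that $\hat\pi(S,\tau)\ge3\theta$ for all transcripts $\tau$ with verdict 1. This is a $\Sigma_4^O$ predicate. As $\Lambda$ is PSPACE-complete, $\mathrm{PSPACE}\subseteq\mathrm{PH}^O$. □

**Corollary 1.** *Let $\mathcal C$ be the polynomial hierarchy or the counting hierarchy. For the tasks of Theorem 1, a $\mathcal C$-samplable family of $\varepsilon$-differentially private mechanisms with error at most $(1-1/n)\kappa L/\varepsilon$ exists if and only if $\mathcal C=\mathrm{PSPACE}$.*

*Proof.* Combine the second and third assertions with the fact that $\mathrm{PH}^O\subseteq\mathcal C\subseteq\mathrm{PSPACE}$ for every $O\in\mathcal C$. □

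In particular, unless the counting hierarchy equals PSPACE, the threshold cannot be reached by any private exponential mechanism whose score and base measure are computed with a fixed number of nested sums and maxima over exponentially large sets. The inverse sensitivity score [3] is one such choice.

## 4 A Chain of Folds for Polynomial Space

This section constructs the proof system behind Claim 1. Fix an integer $C\ge1$. For a vector $r$ of length $C$ over a commutative ring, the *fold* $Q_r$ shortens a vector of any length $D>C$ by one entry:

$$Q_r(v_1,\dots,v_D)=\big(v_1-r^{(1)}v_D,\ \dots,\ v_C-r^{(C)}v_D,\ v_{C+1},\dots,v_{D-1}\big)\ .$$

Folds act on matrices column by column. We need the following evident property:

$$\text{if }v\ne0\text{ and }Q_rv=0,\text{ then }v_D\ne0\text{ and }(v_1,\dots,v_C)=v_D\cdot r\ .\tag{5}$$

In the next lemma, $r_1,\dots,r_T$ are vectors of $C$ indeterminates each. We call them *challenges*.

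**Lemma 4.** *Let $\Lambda\in\mathrm{PSPACE}$. For all $z$ and $C$, there are numbers $T$ and $J$, polynomial in $|z|$ and $C$, matrices $V_1,\dots,V_T$, and maps $\Phi_1,\dots,\Phi_{T+1}$ with the following properties.*

1. *$V_t$ has more than $C$ rows, and at most $J$ rows and $J$ columns. Its entries are integer polynomials of total degree at most $T$ that involve only $r_1,\dots,r_{t-1}$. They can be evaluated in polynomial space.*
2. *Each $\Phi_t$ is given by an arithmetic circuit that may read the challenges. The circuit has polynomial formal degree and can be constructed in polynomial time.*
3. *We have $\Phi_1(V_1)=\chi(z)$ and*

$$Q_{r_t}V_t=\Phi_{t+1}(V_{t+1})\quad(1\le t<T),\qquad Q_{r_T}V_T=\Phi_{T+1}\ ,\tag{6}$$

*where $\Phi_{T+1}$ reads only the challenges.*

*Proof.* Take a deterministic one-tape machine that decides $\Lambda$ in polynomial space $s$. Write its configurations as words in $\Sigma^s$ for a fixed alphabet $\Sigma$, with the state attached to the scanned cell. We may assume that the accepting configuration is unique and that halting configurations are their own successors.

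Let $G_0(a,b)=1$ if $a$ is a configuration with successor $b$, and let $G_0(a,b)=0$ otherwise. Put $G_{j+1}=G_j^2$. Then $G_j(a,b)$ indicates whether $a$ leads to $b$ in $2^j$ steps. For $k=s\lceil\log_2|\Sigma|\rceil$, the entry of $G_k$ at the initial and the accepting configuration equals $\chi(z)$.

*Sketches.* A *sketch* $W$ of width $w$ consists of a column vector $W_0$ of length $w$ and of $w\times w$ matrices $W_i[\alpha,\beta]$, for $1\le i\le s$ and $\alpha,\beta\in\Sigma$. For $a,b\in\Sigma^s$, put

$$W_{\le i}(a,b)=W_i[a_i,b_i]\cdots W_1[a_1,b_1]\,W_0\ ,$$
$$W_{>i}(a,b)=W_s[a_s,b_s]\cdots W_{i+1}[a_{i+1},b_{i+1}]\ .$$

The *value* of the sketch on a matrix $G$ is the vector $W(G)=\sum_{a,b}G(a,b)\,W_{\le s}(a,b)$. We use three facts.

- Any single entry of $G$ is the value of a sketch of width 1, whose factors are indicators of the required symbols.
- Two sketches $K,K'$ can be combined block-diagonally into a sketch $K\oplus K'$ with value $(K(G),K'(G))$.
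- $W(G_0)$ can be computed with polynomially many ring operations. Indeed, a fixed deterministic finite automaton recognizes the words $(a_1,b_1)\cdots(a_s,b_s)$ with $G_0(a,b)=1$. For $i=0,\dots,s$ and each state, one maintains the sum of $W_{\le i}$ over all prefixes of length $i$ that lead to this state.

*One stage.* Let a sketch $W$ and a matrix $G$ be given. A stage reduces $W(G^2)$ to $K(G)$ and $K'(G)$, where $K$ and $K'$ are new sketches of width $C$. Their initial vectors are the unit vector $e_1$. Their matrices will be defined in steps $i=1,\dots,s$ from fresh challenges.

Let $\sum^{(i)}$ denote summation over all $a,b,b',c\in\Sigma^s$ such that $b$ and $b'$ agree in all positions after the $i$-th. Consider the tensors

$$E_i=\sum\nolimits^{(i)}G(a,b)\,G(b',c)\ \ K_{\le i}(a,b)\otimes K'_{\le i}(b',c)\otimes W_{>i}(a,c)\ .$$

At the two ends, we have

$$E_0=e_1\otimes e_1\otimes\sum_{a,c}G^2(a,c)\,W_{>0}(a,c)\ ,\qquad E_s=K(G)\otimes K'(G)\otimes I\ .\tag{7}$$

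In particular, $W(G^2)$ is obtained by multiplying one slice of $E_0$ by $W_0$.

Step $i$ begins with the larger tensor

$$E_i^+=\sum\nolimits^{(i)}G(a,b)\,G(b',c)\ \big(K_{\le i-1}(a,b)\otimes e_{a_ib_i}\big)\otimes\big(K'_{\le i-1}(b',c)\otimes e_{b'_ic_i}\big)\otimes W_{>i}(a,c)\ ,$$

where the $e_{\alpha\beta}$ are unit vectors indexed by $\Sigma^2$. Its first two axes have length $C|\Sigma|^2$, and it involves only challenges introduced before this step. The linear map

$$(v\otimes e_{\alpha\beta})\otimes(v'\otimes e_{\beta'\alpha'})\otimes Y\ \longmapsto\ \mathbf 1[\beta=\beta']\ \ v\otimes v'\otimes Y\,W_i[\alpha,\alpha']\tag{8}$$

sends $E_i^+$ to $E_{i-1}$.

We now fold the first axis of $E_i^+$ repeatedly, each time with a fresh challenge, until its length is $C$. If $\Psi$ is the composition of these folds, we define $K_i[\alpha,\beta]$ by

$$K_i[\alpha,\beta]\,v=\Psi(v\otimes e_{\alpha\beta})\ .$$

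Then we fold the second axis in the same way, which defines $K'_i$. By these definitions, the resulting tensor is $E_i$.

*The chain.* We run $k$ stages, with $G=G_{k-1},\dots,G_0$ in this order. The first stage uses the sketch of width 1 with $W(G_k)=\chi(z)$. Every later stage uses the sketch $W=K\oplus K'$ produced by its predecessor. Number the folds consecutively by $t=1,\dots,T$, where $T=2ksC(|\Sigma|^2-1)$. Let $V_t$ be the tensor just before fold $t$, written as a matrix whose rows are indexed by the axis being folded. All widths are at most $2C$, so we may take $J=4|\Sigma|^2C^3$.

By construction, $V_t$ involves only earlier challenges. In each product above, a challenge occurs in at most one factor, and that factor is affine in it. Hence the total degree is at most $T$. The entries of $G_j$ can be computed in polynomial space by simulation, and so can the sums that define $V_t$.

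The map $\Phi_1$ applies (8) and reads off $W(G_k)$ by (7). It remains to express $Q_{r_t}V_t$ as in (6). There are four cases.

- If fold $t+1$ belongs to the same step, then $Q_{r_t}V_t$ is a rearrangement of $V_{t+1}$.
- If fold $t$ ends step $i<s$, then its result is $E_i$, while $V_{t+1}$ is $E_{i+1}^+$. We apply (8).
- If fold $t$ ends a stage other than the last, then its result is $E_s$. From $V_{t+1}$, the map (8) and the first identity in (7), both for the next stage, give $(K(G),K'(G))$. The second identity in (7) then gives $E_s$.
- If $t=T$, the result is $K(G_0)\otimes K'(G_0)\otimes I$, which we compute directly by the third fact above.

All these maps have circuits of polynomial size and polynomial formal degree. □

## 5 Proof of Claim 1

Put $C=8n$, so that $\xi=2/C$, and let $T$ and $J$ be as in Lemma 4. Let $B=2^l$ be the least power of two with

$$B^{\gamma/3}\ge TCJ\ ,\tag{9}$$

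and let $q=\lceil4^{3/\gamma}\rceil$. Put $\Delta=TB^q$, and let $\mathbb F$ be the smallest field of characteristic 2 with $|\mathbb F|>\Delta B$. For fixed $\gamma$, all these quantities are polynomial in $n$.

**Lemma 5.** *One can construct in polynomial time additive subgroups $U_1,\dots,U_T$ of $\mathbb F$, each of size $B$, and polynomials $Z_1,\dots,Z_T\in\mathbb F[X]$ of degree $B^{q-1}$, such that for all $t$ and all $\lambda\in\mathbb F$:*

1. *$Z_t$ is injective on $\lambda+U_t$;*
2. *for $t'\ne t$, the polynomial $Z_{t'}$ takes at most $B^{\gamma/3}$ values on $\lambda+U_t$.*

*Proof.* A word in $\{1,\dots,q\}^l$ agrees in more than $\gamma l/3$ positions with at most $2^lq^{\,l-\gamma l/3}\le q^l/B$ words. As $T\le B$, a greedy search finds $T$ words, any two of which agree in at most $\gamma l/3$ positions. Their graphs are $l$-element subsets $S_1,\dots,S_T$ of a set of size $ql$, with pairwise intersections of size at most $\gamma l/3$.

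Since $|\mathbb F|\ge2^{ql}$, we may identify this ground set with a subset of $\mathbb F$ that is linearly independent over $\mathbb F_2$. Let $U_t$ be the span of $S_t$, let $\bar U_t$ be the span of its complement, and put

$$Z_t(X)=\prod_{w\in\bar U_t}(X-w)\ .$$

The polynomial of an $\mathbb F_2$-subspace defines an $\mathbb F_2$-linear map on $\mathbb F$ [18, Sect. 3.4], and the kernel of this map is $\bar U_t$. Therefore $Z_{t'}(\lambda+U_t)$ is a coset of a space of dimension

$$l-\dim(U_t\cap\bar U_{t'})=|S_t\cap S_{t'}|\ .$$

This proves both assertions. □

**Transcripts.** We use Lemma 4 over the ring $\mathbb F[X]$. A *seed* is a tuple $P=(P_1,\dots,P_T)$, where each $P_t$ is a vector of $C$ polynomials of degree less than $B$. It defines the challenges

$$r_t(X)=P_t(Z_t(X))\ .$$

Their degrees are less than $B^q$. After substituting them, the matrices $V_t$ have entries in $\mathbb F[X]$ of degree at most $\Delta$.

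A *transcript* consists of a seed and of matrices $\tilde V_1,\dots,\tilde V_T$ of the same shapes as $V_1,\dots,V_T$, with entries of degree at most $\Delta$. We require that they satisfy (6) in place of the $V_t$, and that $\Phi_1(\tilde V_1)\in\{0,1\}$. This bit is the verdict. Transcripts have polynomial length and can be recognized in polynomial time. Every seed has an *honest* transcript, given by $\tilde V_t=V_t$, whose verdict is $\chi(z)$.

We write $v_{t,j}$ and $\tilde v_{t,j}$ for the vectors formed by the first $C$ entries of column $j$ of $V_t$ and of $\tilde V_t$, respectively.

**Responses.** A *label* is a tuple $(\sigma,t,j,\lambda)$, where $\sigma\in\{0,1\}$, $1\le t\le T$, $j$ indexes a column of $V_t$, and $\lambda\in\mathbb F$. A *response* is a label together with a function $f\colon\lambda+U_t\to\mathbb F^C$. It belongs to $A(\tau)$ if $\sigma$ is the verdict of $\tau$ and

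$$f(p)-\tilde v_{t,j}(p)\in\{\alpha\cdot r_t(p):\alpha\in\mathbb F\setminus\{0\}\}\qquad\text{for all }p\in\lambda+U_t\ .\tag{10}$$

Thus $A(\tau)$ is a disjoint union, over polynomially many labels, of Cartesian products of explicit nonempty sets of size less than $|\mathbb F|$. Property 1 of Claim 1 follows, with

$$\theta=|\mathbb F|^{-(C-1)B}\ .$$

By (9), the number of labels is at most $2TJ|\mathbb F|\le|\mathbb F|^2$. Hence

$$CB\ln|\mathbb F|\le L\le(CB+2)\ln|\mathbb F|\ .$$

In particular, $L\ge B\ge C^3\ge n^3$, and

$$1\ge\frac{\ln(1/\theta)}{L}\ge\frac{(C-1)B}{CB+2}\ge1-\frac2C=1-\xi\ ,$$

as required.

**Wrong verdicts.** Let $H$ consist of all responses in which $f$ is the restriction of the true vector $v_{t,j}$ to $\lambda+U_t$, for some seed. We also add to $H$ the response $y_0$ with label $(0,1,1,0)$ and $f=0$. Membership in $H$ can be decided in polynomial space by trying all seeds.

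To bound $|H|$, fix a label. By Lemma 4, $v_{t,j}(p)$ is a fixed function of the vectors $r_{t'}(p)=P_{t'}(Z_{t'}(p))$ with $t'<t$. By Lemma 5, as $p$ ranges over $\lambda+U_t$, each $P_{t'}$ is evaluated on a fixed set of at most $B^{\gamma/3}$ points. The restriction of $v_{t,j}$ is therefore determined by at most $TCB^{\gamma/3}\le B^{2\gamma/3}$ field elements. Since $\ln|\mathbb F|=O(\log B)$, we obtain for large $n$

$$\ln|H|\le1+\big(2+B^{2\gamma/3}\big)\ln|\mathbb F|\le B^\gamma/2\le L^\gamma/2\ .$$

Now let $\tau$ have a verdict $\sigma\ne\chi(z)$, and let $V_1,\dots,V_T$ be the true matrices for its seed. Then $\tilde V_1\ne V_1$. Let $t$ be the largest index with $\tilde V_t\ne V_t$. The right-hand sides of the $t$-th equation in (6) coincide for the two sequences, so

$$Q_{r_t}(V_t-\tilde V_t)=0\ .$$

Choose a nonzero column $j$ of $V_t-\tilde V_t$. By (5),

$$v_{t,j}-\tilde v_{t,j}=\eta\cdot r_t\ ,$$

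where $\eta\in\mathbb F[X]$ is the last entry of this column. It is nonzero and has degree at most $\Delta$.

Each root of $\eta$ lies in $\lambda+U_t$ for exactly $B$ values of $\lambda$. Since $|\mathbb F|>\Delta B$, some coset $\lambda+U_t$ contains no root. The restriction of $v_{t,j}$ to this coset satisfies (10), with $\alpha=\eta(p)$. Together with the label $(\sigma,t,j,\lambda)$, it is an element of $H\cap A(\tau)$. This proves property 2.

**Correct verdicts.** Choose a seed uniformly at random, and let $\tau$ be its honest transcript. Fix a response $y$ with label $(\sigma,t,j,\lambda)$ and function $f$. Condition on $P_1,\dots,P_{t-1}$. This fixes $\tilde v_{t,j}=v_{t,j}$, and hence the left-hand sides of (10).

By Lemma 5, the $B$ points $Z_t(p)$ with $p\in\lambda+U_t$ are distinct. The entries of $P_t$ are independent uniform polynomials of degree less than $B$. So the $B$ vectors $r_t(p)$ are independent and uniform in $\mathbb F^C$.

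For a fixed $w\in\mathbb F^C$, fewer than $|\mathbb F|$ vectors $r$ satisfy $w=\alpha r$ for some $\alpha\ne0$. Each of the $B$ conditions in (10) therefore holds with probability at most $|\mathbb F|^{1-C}$, independently of the others. We conclude that

$$\Pr_\tau[y\in A(\tau)]\le|\mathbb F|^{-(C-1)B}=\theta\ .$$

This proves property 3 and completes the proof of Claim 1. □

## 6 Recognizing Optimality

We finally return to the question of when the exponential mechanism is optimal. In the worst-case setting, even the two extreme answers are hard to tell apart.

**Theorem 2.** *Let $\Lambda\in\mathrm{PSPACE}$, let $0<\gamma<1$, and let $\varepsilon$ be as in Section 3. In settings (a) and (b), there is a polynomial-time family of tasks such that, for all sufficiently long $z$,*

$$\Big(1-\frac1n\Big)\frac{2L}{\varepsilon}\le\mathrm{err}(\mathcal M_{exp})\le\frac{2L}{\varepsilon}\ ,$$

*and the following holds.*

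1. *If $z\in\Lambda$, then $\mathrm{OPT}\ge(1-1/n)\,2L/\varepsilon$.*
2. *If $z\notin\Lambda$, then $\mathrm{OPT}\le L^\gamma/\varepsilon$.*

*Hence, in these settings, it is PSPACE-hard to distinguish $\mathrm{err}(\mathcal M_{exp})\le\frac{n}{n-1}\,\mathrm{OPT}$ from $\mathrm{err}(\mathcal M_{exp})\ge L^{1-\gamma}\,\mathrm{OPT}$.*

*Proof.* Put $A_x=A(\tau)$ if $x$ encodes a transcript $\tau$ with verdict 1, and $A_x=\{y_0\}$ otherwise. Use the utility (1), and recall that here $\rho=(1-1/n)2L/\varepsilon$.

In Examples 1 and 2, the database $\mathcal D_*$ has margin 0, so $\mathcal M_{exp}(\mathcal D_*)$ is uniform. It gives probability $e^{-L}\le\theta$ to $\{y_0\}$, which is the set $A_x$ of the zero string. By Lemma 3, $\mathcal M_{exp}$ does not reach $\rho$. The upper bound on its error is Lemma 1.

If $z\in\Lambda$, then (2) shows that every distribution gives probability at most $\theta$ to some $A_x$. By Lemma 3, no $\varepsilon$-differentially private mechanism reaches $\rho$.

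If $z\notin\Lambda$, then the verdict 1 is wrong, so $H$ meets every $A_x$. Lemma 2 gives $\mathrm{OPT}\le L^\gamma/\varepsilon$. □

Consider any sufficient condition for constant-factor worst-case optimality of the exponential mechanism that can be checked within the polynomial hierarchy, given a program for the utility function. Unless $\mathrm{PH}=\mathrm{PSPACE}$, Theorem 2 shows that this condition misses tasks on which the exponential mechanism is optimal up to a factor $1+o(1)$.

## References

1. Aldà, F., Simon, H.U.: On the optimality of the exponential mechanism. In: Cyber Security Cryptography and Machine Learning (2017)
2. Allender, E., Buhrman, H., Koucký, M., van Melkebeek, D., Ronneburger, D.: Power from random strings. SIAM Journal on Computing 35(6) (2006)
3. Asi, H., Duchi, J.C.: Near instance-optimality in differential privacy. arXiv:2005.10630 (2020)
4. Beimel, A., Nissim, K., Stemmer, U.: Characterizing the sample complexity of private learners. In: Innovations in Theoretical Computer Science (2013)
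5. Bellare, M., Goldreich, O., Petrank, E.: Uniform generation of NP-witnesses using an NP-oracle. Information and Computation 163(2) (2000)
6. Blum, A., Ligett, K., Roth, A.: A learning theory approach to noninteractive database privacy. J. ACM 60(2) (2013)
7. Boedihardjo, M., Strohmer, T., Vershynin, R.: Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329 (2024)
8. Bun, M., Chen, Y.H., Vadhan, S.: Separating computational and statistical differential privacy in the client-server model. In: Theory of Cryptography Conference (2016)
9. Chen, H., Sridharan, D.N., Steurer, D.: Pure privacy for structured problems in polynomial time. arXiv:2612.34609 (2026)
10. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: Theory of Cryptography Conference (2006)
11. Dwork, C., Naor, M., Reingold, O., Rothblum, G.N., Vadhan, S.: On the complexity of differentially private data release: efficient algorithms and hardness results. In: ACM Symposium on Theory of Computing (2009)
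12. Fitzsimons, J.: Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418 (2026)
13. Fortnow, L., Impagliazzo, R., Kabanets, V., Umans, C.: On the complexity of succinct zero-sum games. Computational Complexity 17(3) (2008)
14. Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., Manurangsi, P.: Computational hardness of private coreset. arXiv:2602.17488 (2026)
15. Hardt, M., Talwar, K.: On the geometry of differential privacy. In: ACM Symposium on Theory of Computing (2010)
16. Håstad, J.: Some optimal inapproximability results. J. ACM 48(4) (2001)
17. Hillebrand, Q., Manurangsi, P., Suppakitpaisarn, V., Vajanopath, P.: Decisive margins in differentially private voting. arXiv:2608.18772 (2026)
18. Lidl, R., Niederreiter, H.: Finite Fields, 2nd edn. Cambridge University Press (1997)
19. Lund, C., Fortnow, L., Karloff, H., Nisan, N.: Algebraic methods for interactive proof systems. J. ACM 39(4) (1992)
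20. McKenna, R., Sheldon, D.: Permute-and-flip: a new mechanism for differentially private selection. In: Advances in Neural Information Processing Systems (2020)
21. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: IEEE Symposium on Foundations of Computer Science (2007)
22. Meir, O.: IP = PSPACE using error-correcting codes. SIAM Journal on Computing 42(1) (2013)
23. Nisan, N., Wigderson, A.: Hardness vs randomness. Journal of Computer and System Sciences 49(2) (1994)
24. Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. Journal of Computer and System Sciences 4(2) (1970)
25. Shamir, A.: IP = PSPACE. J. ACM 39(4) (1992)
26. Stockmeyer, L.: The complexity of approximate counting. In: ACM Symposium on Theory of Computing (1983)
27. Trevisan, L., Vadhan, S.: Pseudorandomness and average-case complexity via uniform reductions. Computational Complexity 16(4) (2007)
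28. Ullman, J., Vadhan, S.: PCPs and the hardness of generating private synthetic data. In: Theory of Cryptography Conference (2011)
29. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: IEEE Symposium on Foundations of Computer Science (1999)
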